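# Sampled-Data Safety Filters for Adversarial Multi-Agent Systems with Mixed Relative Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order control barrier functions can protect a sampled-data multi-agent system from adversarial agents. The existing guarantees in this setting require all inputs to enter the same derivative of the safe set function, and they last only while an optimization problem stays feasible. We remove both requirements for control-affine systems that satisfy Lipschitz-type bounds. Each normal agent imposes one affine constraint on its own input, and this constraint is always compatible with the input bounds. From an explicit set of initial states it guarantees safety for all time. The relative degrees are arbitrary, the clocks are asynchronous, inputs need not be exchanged, and the adversarial set need only belong to a known family.

We also prove converses when the adversarial set and the held inputs are known. For integrator chains with a constraint affine in their outputs, no safe filter is more permissive. For nonlinear systems, the filter is optimal to leading order near points where the safe set function and its first $q-1$ drift derivatives vanish, provided that sampling is fast, the normal agents dominate the $q$th derivative, and inputs of lower relative degree are suitably small. For smooth systems with nondegenerate polytopic inputs, one additional simulation gives an exactly optimal test there.

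## I. Introduction

A control barrier function (CBF) converts a state constraint into an affine constraint on the input, which a quadratic program (QP) can enforce [2]. The method extends to constraints of high relative degree [3] and to zero-order-hold (ZOH) inputs [4]. Usevitch and Panagou [1, Thm. 5] combined these features with asynchronous sampling and adversarial agents, by tightening the high-order CBF condition with a margin of the order of the sampling period.

That theorem has three limitations. First, all inputs must appear in the same derivative of the safe set function. This excludes, for example, a group containing both single and double integrators. The general case is posed as an open problem in [1, Sec. IV-A], where two obstacles are named: ZOH inputs cannot be differentiated, and further differentiation destroys convexity. Second, the theorem is silent once the safe control set becomes empty. Third, the normal agents must know each other's inputs and the identities of the adversaries.

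The recent matrix-valued extension [5] again has normal and adversarial inputs entering at the same order, and it assumes feasibility. Inputs of different relative degrees are treated in [6], in continuous time and without adversaries. Zero-order CBFs [7] need no relative degree, but their exact condition is generally nonlinear in the input and its feasibility is assumed. Taylor expansions give further sampled-data conditions for a given relative degree [8], [9]. The constructions closest to ours are those of Breeden and Panagou [10], [11]. They build barrier functions from the predicted peak of the safe set function, allowing input bounds and unmatched disturbances, for one continuous-time controller.

This paper treats arbitrary mixtures of relative degrees and determines how much any other controller could gain. The contributions are the following.

- Under Lipschitz-type bounds, we give an always-feasible filter with one affine constraint per agent that is safe for all time from an explicit initial set (Theorem 1). It has none of the three limitations above.
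- We bound its conservatism relative to every controller. The bound is zero for integrator chains of any lengths with a constraint affine in their outputs (Theorem 2).
- Under local dominance and scaling conditions, we identify the optimal safety threshold of a nonlinear system to leading order (Theorem 3). For a common relative degree $q$ and period $\Gamma$, the distance from the boundary at which a resting system can be left unfiltered is then an explicit multiple of $\Gamma^q$, up to $O(\Gamma^{q+1})$.
- For smooth systems with nondegenerate polytopic inputs, we obtain a local necessary and sufficient test. It applies whenever a predicted violation can occur only within a fixed short horizon (Theorem 4).

Several ingredients are known. Peak prediction comes from [10], [11], the use of comparison systems for safety from [12], and the fallback input from [1, Sec. III-D]. Accepting an input only when a fallback stays safe is the principle of shielding; see [13], [14] for multi-agent versions. Extremal inputs are known to solve safety games for order-preserving systems [15], whereas we derive a short-time ordering from the relative degrees. The order $\Gamma^q$ is familiar from sliding-mode accuracy [16], and enlarging an unsafe set by one sampling step is studied in [17].

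Section II formulates the problem. Section III constructs the filter, Section IV proves the converses, Section V gives examples, and Section VI concludes.

## II. Notation and Problem Formulation

Inequalities between vectors are componentwise. We write $a_+=\max\{a,0\}$, $\mathbf 1[\cdot]$ for an indicator, and $L_f\chi=\frac{\partial\chi}{\partial x}f$.

### A. Problem Formulation

Consider the system

$$\dot x=f(x)+\sum_{l\in\mathcal V}g_l(x)u_l,\qquad \mathcal V=\{1,\dots,N\}, \tag{1}$$

with locally Lipschitz $f,g_l$ and nonempty compact convex input sets $\mathcal U_l(x)$. Each index has a period $\Gamma_l>0$. An input is *admissible* if it is measurable and, for every $t$,

$$u_l(t)\in\mathcal U_l(x(t'))\quad\text{for some }t'\in[(t-\Gamma_l)_+,t]. \tag{2}$$

The *adversarial* agents $j\in\mathcal A$ apply arbitrary admissible inputs. The *normal* agents $i\in\mathcal N=\mathcal V\setminus\mathcal A$ know only a family $\mathfrak A$ of candidate sets that contains $\mathcal A$. A bounded disturbance is modeled as an extra index belonging to every candidate set. Thus (1) includes the agent dynamics of [1].

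Normal agent $i$ measures $x$ at times $0=t_i^0<t_i^1<\cdots$, which tend to infinity. The gaps are at most $\Gamma_i$, including clock error, and are not known in advance. At $t_i^m$ the agent selects an input in $\mathcal U_i(x(t_i^m))$ and holds it until $t_i^{m+1}$. We call this selection a *decision*. Decisions are ordered by time, with ties broken by index.

The safe set is $S=\{x:h(x)\le0\}$. Choose an integer $q\ge1$ and $\Lambda$-Lipschitz functions $\alpha_1,\dots,\alpha_q$ with $\alpha_k(0)=0$. The choice $\alpha_k\equiv0$ is allowed. Define

$$\psi_0=h,\qquad \psi_{k+1}=L_f\psi_k+\alpha_{k+1}(\psi_k),\quad 0\le k<q, \tag{3}$$

and suppose that $\psi=(\psi_0,\dots,\psi_{q-1})$ is $C^1$. Only the drift appears in (3), so no input is ever differentiated. For $0\le k<q$ put

$$B_{lk}=L_{g_l}\psi_k,\qquad \gamma_{lk}^{\min}(x)=\min_{u\in\mathcal U_l(x)}B_{lk}(x)u,\qquad \gamma_{lk}^{\max}(x)=\max_{u\in\mathcal U_l(x)}B_{lk}(x)u .$$

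Let $X$ be a set that no admissible trajectory leaves, possibly the whole state space. Choose $c_0=0$, $c_1,\dots,c_{q-1}\in[0,\infty]$ and $\delta>0$, and set

$$S_c=\{x\in X:\psi(x)\le c\},\qquad D=\{x\in X:\psi_k(x)\le c_k+\delta,\ 0\le k<q\}.$$

Then $S_c\subseteq S$. The choice $c=0$ gives the usual intersection of high-order sublevel sets. The choice $c_k=\infty$ for $k\ge1$ gives $S\cap X$.

A function $\chi$ has *rate* $\ell$ if $|\chi(x(t))-\chi(x(t'))|\le\ell(t-t')$ whenever $0\le t'\le t$ and $x$ is an admissible trajectory with $x([0,t])\subseteq D$.

**Assumption 1.** No admissible trajectory blows up in finite time while in $D$. The function $\psi_q$ has a finite rate $\ell_0$. The functions $\gamma_{lk}^{\min}$, $\gamma_{lk}^{\max}$ and $B_{lk}(\cdot)u$, for $u\in\bigcup_{x\in D}\mathcal U_l(x)$, have a finite rate $\ell_{lk}$. We take $\ell_{lk}=0$ when $B_{lk}\equiv0$.

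**Remark 1.** Assumption 1 holds if $D$ is compact, $\psi\in C^{1,1}_{loc}$ and the input sets are constant. For Lipschitz continuity of the value functions over state-dependent polytopes, see [1, Lemma 1].

**Problem 1.** Find nonempty convex sets of inputs for the normal agents that keep $x(t)$ in $S_c$ for all time, for all adversarial inputs and sampling times. Determine how far these sets are from the largest possible ones.

## III. Safe Set Functions with Mixed Relative Degree

### A. Preliminaries

Along any trajectory, for almost every $t$,

$$\frac{d}{dt}\psi=G(\psi)+\omega(t), \tag{4}$$

where, with the convention $z_q=0$,

$$G_k(z)=z_{k+1}-\alpha_{k+1}(z_k),\qquad \omega_k=\sum_{l}B_{lk}(x)u_l+\mathbf 1[k=q-1]\,\psi_q(x).$$

We first record a comparison estimate for (4).

**Lemma 1.** *Let $\dot y=G(y)+\omega$ and $\dot{\tilde y}=G(\tilde y)+\tilde\omega$. Suppose that $y(0)\le\tilde y(0)$ and $\omega-\tilde\omega\le\zeta$, where $\zeta\ge0$. Then*

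$$y_j(s)-\tilde y_j(s)\le e^{\Lambda s}\sum_{k=j}^{q-1}\int_0^s\frac{(s-\sigma)^{k-j}}{(k-j)!}\,\zeta_k(\sigma)\,d\sigma .$$

*In particular, $\omega\le\tilde\omega$ implies $y\le\tilde y$.*

*Proof.* Let $p_k=(y_k-\tilde y_k)_+$ and $p_q=0$. Then $p_k(0)=0$ and $\dot p_k\le\Lambda p_k+p_{k+1}+\zeta_k$ almost everywhere. Hence

$$e^{-\Lambda s}p_k(s)\le\int_0^s\big(e^{-\Lambda\sigma}p_{k+1}(\sigma)+\zeta_k(\sigma)\big)\,d\sigma .$$

Apply this successively for $k=q-1,\dots,j$. ∎

The *relative degree* $r_l$ is the least $r\le q$ with $B_{l,r-1}\not\equiv0$, and we put $b_l=B_{l,r_l-1}$. If there is no such $r$, we write $r_l>q$. Such an agent does not enter (4), and its $b_l$ may be chosen freely, for example as zero. Let $\gamma_l^{\min}(x)$ and $\gamma_l^{\max}(x)$ be the extreme values of $b_l(x)u$ on $\mathcal U_l(x)$.

The *excess* of an input $u$ selected by agent $i$ at the state $x$ is

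$$e_i=b_i(x)u-\gamma_i^{\min}(x)\ge0 .$$

A decision with zero excess is *best-effort*. The *commitment* of a normal agent at time $t$ is the pair $(e_i,d_i)$. Here $e_i$ is the excess of its latest decision, taken at $t_i^m$, and $d_i=t_i^m+\Gamma_i-t$ is the longest time for which that input can still be held. Before the agent's first decision, its commitment is $(0,0)$.

For a candidate set $A$, define

$$\Omega_k^A(x)=\sum_{i\notin A,\ r_i=k+1}\gamma_{ik}^{\min}(x)+\sum_{\text{all other }l}\gamma_{lk}^{\max}(x)+\mathbf 1[k=q-1]\,\psi_q(x).$$

Thus a normal agent is credited with its best effort at the level where it first appears. Every other term is given its worst value. Put

$$\bar\Omega_k^A=\sup_D\Omega_k^A,\qquad L_k=\sum_l\ell_{lk}+\mathbf 1[k=q-1]\,\ell_0,\qquad \eta_k=2\sum_l\ell_{lk}\Gamma_l .$$

Given $x\in D$ and pairs $(e_i,d_i)_{i\notin A}$, the *prediction* is the solution of

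$$\dot z=G(z)+\hat\omega(s),\qquad z(0)=\psi(x), \tag{5}$$

$$\hat\omega_k(s)=\min\{\Omega_k^A(x)+L_ks,\ \bar\Omega_k^A\}+\eta_k+\sum_{i\notin A,\ r_i=k+1}e_i\,\mathbf 1[s<d_i]. \tag{6}$$

We say that *the test passes* if $z(s)\le c$ for all $s\ge0$. The superscript is dropped when $A=\mathcal A$.

The next lemma bounds the true trajectory from both sides. Its error term is

$$E(s)=e^{\Lambda s}\sum_{k=0}^{q-1}\Big[(2\eta_k+\Delta_k)\frac{s^{k+1}}{(k+1)!}+2L_k\frac{s^{k+2}}{(k+2)!}\Big], \tag{7}$$

where $\Delta_k=\sum_{l:\,r_l\le k}\sup_D(\gamma_{lk}^{\max}-\gamma_{lk}^{\min})$. Adversary $j$ is *greedy from time $t$* if at the times $t+m\Gamma_j$, $m\ge0$, it selects and holds a maximizer of $b_j(x)u$.

**Lemma 2.** *Let Assumption 1 hold. Consider a decision at time $t$ on a trajectory with $x([0,t+s])\subseteq D$. Let $z$ be a prediction for $\mathcal A$ from $x(t)$.*

*(i) Suppose that the pairs in (6) are upper bounds for the commitments just after this decision, and that all later decisions are best-effort. Then $\psi(x(t+s))\le z(s)$.*

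*(ii) Suppose that the pairs equal these commitments, and that the adversaries are greedy from time $t$. Let each normal agent $i$ keep its input until $t+d_i$ and apply any admissible input afterwards. Then $h(x(t+s))\ge z_0(s)-E(s)$.*

*Proof.* Fix $\tau=t+\sigma$ with $0\le\sigma\le s$, a level $k$ and an index $l$. Let $t'$ be the time associated with $u_l(\tau)$ in (2). For a held input, take the time at which it was selected. Let $\gamma$ be the term representing $l$ in $\Omega_k$. By Assumption 1, the quantity

$$B_{lk}(x)u_l(\tau)-\gamma(x) \tag{8}$$

changes by at most $2\ell_{lk}\Gamma_l$ between $x=x(t')$ and $x=x(\tau)$. At $x(t')$ it has the following values.

- For $k<r_l-1$, it is zero.
- For $k=r_l-1$ and $l\in\mathcal N$, it is the excess of the input, which is nonnegative.
- For $k=r_l-1$ and $l\in\mathcal A$, it is nonpositive, and it is zero for a greedy adversary.
- For $k\ge r_l$, it lies between $-\sup_D(\gamma_{lk}^{\max}-\gamma_{lk}^{\min})$ and $0$.

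The sum of these values over $l$ differs from $\omega_k(\tau)-\Omega_k(x(\tau))$ by at most $\eta_k$. Moreover,

$$\Omega_k(x(t))-L_k\sigma\le\Omega_k(x(\tau))\le\min\{\Omega_k(x(t))+L_k\sigma,\ \bar\Omega_k\}.$$

In case (i), the excess of agent $i$ at time $\tau$ is at most $e_i\mathbf 1[\sigma<d_i]$. Hence $\omega_k(\tau)\le\hat\omega_k(\sigma)$.

In case (ii), the excess is at least $e_i\mathbf 1[\sigma<d_i]$. Hence $\hat\omega_k(\sigma)-\omega_k(\tau)\le2L_k\sigma+2\eta_k+\Delta_k$.

Both claims now follow from Lemma 1. ∎

### B. Safety under Asynchronous Sampling

Call a decision *certified* if the trajectory stays in $S_c$ from then on whenever all later decisions are best-effort, whatever the adversaries and clocks do. For this purpose, the initial instant with all commitments $(0,0)$ is also treated as a decision.

**Lemma 3.** *Suppose that the initial instant is certified. Suppose also that every decision taken before the trajectory has left $S_c$ is best-effort or certified. Then the trajectory never leaves $S_c$.*

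*Proof.* List the decisions with positive excess in order. Up to the first one, the trajectory is a best-effort continuation of the initial instant, so it lies in $S_c$. That decision is therefore certified, and the trajectory lies in $S_c$ up to the second one, or forever if there is none. Continue by induction. Every bounded time interval contains only finitely many decisions. ∎

When agent $i$ samples the state $x$, it needs upper bounds $(\hat e_l,\hat d_l)$ for the commitments of the other agents with $r_l\le q$. These bounds must be valid only for the agents that are in fact normal. They may be obtained from messages. Without messages, Assumption 1 shows that one may always take

$$\hat e_l=\gamma_l^{\max}(x)-\gamma_l^{\min}(x)+2\ell_{l,r_l-1}\Gamma_l,\qquad \hat d_l=\Gamma_l. \tag{9}$$

For $A\in\mathfrak A$ with $i\notin A$, consider the test with these bounds and with the pair $(e,\Gamma_i)$ for agent $i$. Let $\lambda_i^A$ be the supremum of the $e\ge0$ for which it passes, with $\sup\emptyset=0$. Define

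$$K_i=\Big\{u\in\mathcal U_i(x):\ b_i(x)u\le\gamma_i^{\min}(x)+\min_{A\in\mathfrak A,\ i\notin A}\lambda_i^A\Big\}. \tag{10}$$

Let $\mathcal I$ be the set of $x\in D$ at which the test for $\mathcal A$ passes with all pairs equal to $(0,0)$.

**Theorem 1.** *Let Assumption 1 hold, with arbitrary relative degrees.*

*(i) For every $x\in D$, the set $K_i$ is nonempty, compact and convex.*

*(ii) If $x(0)\in\mathcal I$ and every normal agent always selects its input in $K_i$, then $x(t)\in S_c$ for all $t\ge0$. This holds for all admissible adversarial inputs and all sampling times.*

*(iii) On such a trajectory, at every decision of a normal agent $i$, the test for $\mathcal A$ passes with $e_i=0$ and the true commitments of the other normal agents.*

*Proof.* (i) Since $\lambda_i^A\ge0$, the set $K_i$ contains every minimizer of $b_i(x)u$. It is obtained from $\mathcal U_i(x)$ by imposing at most one non-strict affine inequality.

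(ii) We first show that a decision is certified if the past trajectory lies in $D$ and the test for $\mathcal A$ passes with upper bounds for the commitments. Suppose that a best-effort continuation leaves $S_c$. Since $\psi(x(t))\le c$ and $\delta>0$, there is an $s$ with $x(t+s)\notin S_c$ and $x([0,t+s])\subseteq D$. Lemma 2(i) gives $\psi(x(t+s))\le z(s)\le c$, a contradiction. In particular, the initial instant is certified.

By Lemma 1, $z(s)$ is nondecreasing and continuous in the excess $e$ of agent $i$, for each $s$. The values of $e$ that pass therefore form either the empty set or a closed interval starting at $0$. If $u\in K_i$ has excess $e>0$, then $0<e\le\lambda_i^{\mathcal A}$, so $e$ passes the test for $\mathcal A$. This test uses only the bounds for normal agents, which are valid. The decision is thus certified, and Lemma 3 applies.

(iii) Let the present decision occur at time $t'$. Let $t$ be the time of the last earlier decision with positive excess, or the initial instant if there is none. Let $z$ and $\hat\omega$ be its prediction and forcing for $\mathcal A$. Lemma 2(i) gives $\psi(x(t'))\le z(t'-t)$.

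We have $\Omega_k(x(t'))\le\Omega_k(x(t))+L_k(t'-t)$. Each commitment has either aged by $t'-t$ or been replaced by one with zero excess. The new forcing is therefore at most $\hat\omega(t'-t+\cdot)$. By Lemma 1, the new prediction is at most $z(t'-t+\cdot)\le c$. ∎

Each normal agent can thus apply

$$u_i=\arg\min_{u\in K_i}\|u-u_{i,\mathrm{nom}}\|^2 .$$

This problem is always feasible, and it is a QP when $\mathcal U_i(x)$ is a polytope. By (iii), the convention $\sup\emptyset=0$ is needed only when information is incomplete.

### C. Discussion

*Explicit form.* Let $\alpha_k\equiv0$, and let $c_k=\infty$ for $k\ge1$. The prediction $z^0$ with $e_i=0$ is then piecewise polynomial, and for $r_i\le q$,

$$\lambda_i^A=\Big(\inf_{s>0}\frac{-r_i!\,z_0^0(s)}{s^{r_i}-(s-\Gamma_i)_+^{r_i}}\Big)_+ .$$

Also, $\mathcal I$ contains every $x\in X$ with

$$\sup_{s\ge0}\ \sum_{k=0}^{q-1}\Big[L_f^kh(x)\frac{s^k}{k!}+(\bar\Omega_k+\eta_k)\frac{s^{k+1}}{(k+1)!}\Big]\le0 .$$

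The supremum is finite when all $\bar\Omega_k$ are finite and $\bar\Omega_{q-1}+\eta_{q-1}<0$. The adversaries may therefore be stronger at every level except the last.

In general, one scalar search is needed per candidate set. Replacing $\lambda_i^A$ by a nonnegative lower bound preserves Theorem 1.

*Relation to [1].* Suppose that all $r_l=q$, that $c=0$, that there are no disturbances, and that $\mathcal A$ and the commitments are known. The condition of [1, Thm. 5] has the form

$$\psi_q(x)+\sum_{l\in\mathcal N}b_l(x)u_l+\sum_{j\in\mathcal A}\gamma_j^{\max}(x)+\eta'\le0. \tag{11}$$

Take $\eta'\ge L_{q-1}\max_l\Gamma_l+2\eta_{q-1}$, a margin of the same order as in [1]. By the estimate for (8), condition (11) implies $\hat\omega_{q-1}(s)\le0$ for $s\le\max_l\Gamma_l$. If (11) is feasible throughout $D$, then $\bar\Omega_{q-1}+\eta'\le0$, so $\hat\omega_{q-1}(s)\le0$ for all $s$. The lower components of $\hat\omega$ vanish, and Lemma 1 gives $z\le0$ for $x\in S_c$. In this case $K_i$ contains every input that (11) allows.

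## IV. Converse Results

Throughout this section Assumption 1 holds, $\mathfrak A=\{\mathcal A\}$, and decisions are taken on trajectories that have so far stayed in $D$. Predictions use the true commitments just after the decision, unless stated otherwise.

Call a decision at time $t$ *doomed* if the adversaries have a feedback law with the following property: when every normal agent $i$ keeps its input until $t+d_i$, every admissible continuation leaves $S$. The clocks are allowed to produce these delays. Hence no controller can guarantee safety after a doomed decision, even one that is centralized and acts in continuous time once the holds expire. The results below also apply to the initial instant, where they describe the safe initial states.

### A. A Global Bound

**Theorem 2.** *Let $c_k=\infty$ for $k\ge1$. A decision is certified if $z_0(s)\le0$ for all $s\ge0$. It is doomed if $z_0(s)>E(s)$ for some $s\ge0$.*

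*In particular, consider integrator chains $y_l^{(r_l)}=u_l$ with constant input sets and $h=h_0+\sum_l a_l^{T}y_l$, where $a_l\ne0$. Take $q=\max_l r_l$ and $\alpha_k\equiv0$. Then $\mathcal I$ is the largest set of initial states in $X$ from which safety can be guaranteed. Along the trajectories of Theorem 1, every input outside $K_i$ is doomed.*

*Proof.* The first claim was shown in the proof of Theorem 1. For the second, let the adversaries be greedy. If the trajectory leaves $D$ by time $t+s$, it has left $S$. Otherwise Lemma 2(ii) gives $h(x(t+s))>0$.

For the integrator chains, $\psi_q=0$, $B_{l,r_l-1}=a_l^T$, and all other $B_{lk}$ vanish. All rates may be taken to be zero, and all $\Delta_k$ vanish, so $E\equiv0$. Every decision that fails the test is therefore doomed. An input outside $K_i$ fails the test by (10). ∎

### B. The Optimal Threshold to Leading Order

We now consider nonlinear systems on a short time scale $\varepsilon\in(0,1]$, for a decision at the state $x$.

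**Assumption 2.** For a constant $C\ge1$, all $l$ with $r_l\le q$, and all $0\le k<q$:

(a) $\Gamma_l\le C\varepsilon$, $\;|\psi_k(x)|\le C\varepsilon^{q-k}$, $\;|\psi_q(x)|\le C$ and $\ell_0\le C$;

(b) $\ell_{lk}$, $\sup_D|\gamma_{lk}^{\min}|$ and $\sup_D|\gamma_{lk}^{\max}|$ are at most $C\varepsilon^{q-r_l}$;

(c) $\bar\Omega_{q-1}\le-1/C$, and $c_k\ge1/C$ for $k\ge1$.

**Remark 2.** Condition (c) says that the normal agents dominate the last level. Condition (b) requires smallness only for $r_l<q$, so for $q=\min_l r_l$ it is a boundedness condition. For larger $q$, it is the scaling at which all relative degrees affect $h$ at the same order $\varepsilon^q$.

With the agent sums restricted to relative degrees at most $q$, define

$$P(s)=\sum_{k=0}^{q}\psi_k(x)\frac{s^k}{k!}+\sum_{j\in\mathcal A}\gamma_j^{\max}(x)\frac{s^{r_j}}{r_j!}+\sum_{i\in\mathcal N}\frac{\gamma_i^{\min}(x)s^{r_i}+e_i\big[s^{r_i}-(s-d_i)_+^{r_i}\big]}{r_i!}, \tag{12}$$

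and let $P^*=\sup_{s\ge0}P(s)$.

**Theorem 3.** *There are positive constants $\varepsilon_0,\Theta,C'$, depending only on $C,q,N,\Lambda$, with the following property. Let Assumption 2 hold with $\varepsilon\le\varepsilon_0$. Consider any pairs with $0\le e_i\le4C^2\varepsilon^{q-r_i}$ and $0\le d_i\le\Gamma_i$, a range that includes the true commitments and the bounds (9). Then:*

*(i) $P^*$ is attained in $[0,\Theta\varepsilon]$. Moreover, $z_0(s)\le0$ for $s\ge\Theta\varepsilon$, and $z_k(s)\le c_k$ for all $k\ge1$ and $s\ge0$.*

*(ii) If $P^*\le-C'\varepsilon^{q+1}$, the test passes.*

*(iii) If the pairs are the true commitments and $P^*>C'\varepsilon^{q+1}$, the decision is doomed.*

*Proof.* The implied constants depend only on $C,q,N,\Lambda$, and $\varepsilon_0$ is decreased as needed. Only agents with $r_l\le k+1$ contribute to level $k$. Hence

$$L_k=O(\varepsilon^{q-1-k}),\qquad \eta_k+\Delta_k+\sum_{l:\,r_l\le k}|\gamma_{lk}^{\max}(x)|=O(\varepsilon^{q-k}). \tag{13}$$

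*Step 1: rescaling.* Put $Z_k(\theta)=\varepsilon^{k-q}z_k(\varepsilon\theta)$ and $W_k(\theta)=\varepsilon^{k+1-q}\hat\omega_k(\varepsilon\theta)$. With $Z_q=0$,

$$|Z_k'-Z_{k+1}-W_k|\le\varepsilon\Lambda|Z_k|,\qquad |Z_k(0)|\le C .$$

By (b) and (c), there is a constant $M\ge C$ such that $W_k(\theta)\le M$ for all $k$ and $\theta$. All holds expire by $\theta=C$, so $W_{q-1}(\theta)\le-1/(2C)$ for $\theta\ge C$.

*Step 2: the frozen system.* Define $W_k^0$ by

$$\varepsilon^{q-1-k}W_k^0(\theta)=\mathbf 1[k=q-1]\psi_q(x)+\sum_{j\in\mathcal A,\ r_j=k+1}\gamma_j^{\max}(x)+\sum_{i\in\mathcal N,\ r_i=k+1}\big(\gamma_i^{\min}(x)+e_i\mathbf 1[\varepsilon\theta<d_i]\big).$$

Then $W_k^0=O(1)$, and (13) gives $|W_k-W_k^0|=O(\varepsilon(1+\theta))$. Let $\Pi$ solve $\Pi_k'=\Pi_{k+1}+W_k^0$ with $\Pi_q=0$ and $\Pi(0)=Z(0)$. Integration gives $\varepsilon^q\Pi_0(\theta)=P(\varepsilon\theta)$.

For $\theta\ge C$ the functions $W_k^0$ are constant, and $W_{q-1}^0=\Omega_{q-1}(x)+O(\varepsilon)\le-1/(2C)$. On this range $\Pi_k$ is a polynomial of degree $q-k$ with $O(1)$ coefficients. Its leading coefficient is at most $-1/(2C\,q!)$. Hence there is a constant $\Theta\ge C$ such that

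$$\Pi_k(\theta)\le-3M\qquad(\theta\ge\Theta,\ 0\le k<q).$$

Since $\Pi_0(0)\ge-C$, the supremum $P^*$ is attained in $[0,\Theta\varepsilon]$. Gronwall's inequality gives $Z-\Pi=O(\varepsilon)$ on $[0,\Theta]$. Therefore, on $[0,\Theta\varepsilon]$,

$$|z_0-P|=O(\varepsilon^{q+1}),\qquad z_k=O(\varepsilon)\le c_k\quad(k\ge1). \tag{14}$$

*Step 3: later times.* Step 2 gives $z(\Theta\varepsilon)\le\bar z$, where $\bar z_k=-2M\varepsilon^{q-k}$. For $s\ge\Theta\varepsilon$, the quantity $\varepsilon^{k+1-q}\big(G_k(\bar z)+\hat\omega_k(s)\big)$ is at most

$$-2M+2\varepsilon\Lambda M+M\quad(k<q-1),\qquad 2\varepsilon\Lambda M-\frac1{2C}\quad(k=q-1).$$

Both bounds are negative for small $\varepsilon$. Apply Lemma 1 with the constant solution $\bar z$, whose forcing is $-G(\bar z)$. It follows that $z(s)\le\bar z<0$ for $s\ge\Theta\varepsilon$. Together with (14), this proves (i), and it proves (ii) for large enough $C'$.

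*Step 4: necessity.* Let the adversaries be greedy, and let each hold last until $t+d_i$. Suppose that $s\le\Theta\varepsilon$ and the trajectory has stayed in $D$. Assumption 2 and the estimate for (8) give $\omega_k(t+s)=O(\varepsilon^{q-1-k})$. Rescaling as in Step 1 and applying Gronwall's inequality gives $\psi_k(x(t+s))=O(\varepsilon^{q-k})$. This is less than $c_k$ for $k\ge1$. The trajectory can therefore leave $D$ in this interval only by leaving $S$.

If it stays in $D$, then Lemma 2(ii) applies. By (7) and (13), $E(s)=O(\varepsilon^{q+1})$ on $[0,\Theta\varepsilon]$. With (14), we get $h(x(t+s))\ge P(s)-C'\varepsilon^{q+1}$ for large enough $C'$. Evaluating at a maximizer of $P$ proves (iii). ∎

The next corollary shows that, to leading order, communication does not enlarge the region where all inputs can be left unfiltered.

**Corollary 1.** *In the setting of Theorem 3, let $P^{**}$ be the value of $P^*$ for $e_i=\gamma_i^{\max}(x)-\gamma_i^{\min}(x)$ and $d_i=\Gamma_i$. There is a constant $C''$, depending only on $C,q,N,\Lambda$, for which the following holds.*

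- *If $P^{**}\le-C''\varepsilon^{q+1}$, then $K_i=\mathcal U_i(x)$ for every normal agent, even with the bounds (9).*
- *If $P^{**}>C''\varepsilon^{q+1}$, then no safe controller can let all normal agents select arbitrary inputs simultaneously at $x$.*

*Proof.* On $[0,\Theta\varepsilon]$, the extra terms $2\ell_{l,r_l-1}\Gamma_l$ in (9) change $P$ by $O(\varepsilon^{q+1})$. The first claim thus follows from Theorem 3(i) and (ii). For the second, let every normal agent sample at $x$ and select a maximizer of $b_i(x)u$, and apply Theorem 3(iii). ∎

### C. An Exact Test

The remaining gap can be closed under a nondegeneracy condition at a point $x^\circ$. Let $\mathcal F_l$ be the set of vector fields $f+\sum_{j\ne l}g_jv_j$ with constant $v_j\in\operatorname{conv}(\mathcal U_j\cup\{0\})$.

**Assumption 3.** The functions $f,g_l,h,\alpha_k$ are smooth, and each $\mathcal U_l$ is a constant polytope with nonempty interior. For each $l$ there are an integer $r_l\ge1$ and vertices $u_l^-,u_l^+$ such that, for all $F_1,F_2,\ldots\in\mathcal F_l$:

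(a) $L_{g_l}L_{F_k}\cdots L_{F_1}h\equiv0$ for $0\le k<r_l-1$;

(b) the function $u\mapsto L_{g_l}L_{F_{r_l-1}}\cdots L_{F_1}h(x^\circ)\,u$ has the unique minimizer $u_l^-$ and the unique maximizer $u_l^+$ on $\mathcal U_l$.

The difference $\psi_k-L_f^kh$ is a smooth function of $h,\dots,L_f^{k-1}h$. Hence this $r_l$ agrees with the earlier definition, and $b_l=L_{g_l}L_f^{r_l-1}h$ when $r_l\le q$. We choose $b_l$ by the same formula when $r_l>q$.

**Remark 3.** Consider decoupled agents $\dot x_l=f_l(x_l)+g_l(x_l)u_l$ with finite relative degrees. Vector fields of different agents commute, so (a) is automatic and the row vector in (b) equals $b_l(x^\circ)$. The condition then says only that the linear programs defining $\gamma_l^{\min}(x^\circ)$ and $\gamma_l^{\max}(x^\circ)$ have unique solutions. For a scalar input this means $b_l(x^\circ)\ne0$.

**Lemma 4.** *Under Assumption 3, there are a neighborhood $O$ of $x^\circ$, a time $T>0$, and reflexive relations $\succeq$ on the sets $\mathcal U_l$ with $u_l^+\succeq u\succeq u_l^-$ for all $u\in\mathcal U_l$, such that the following hold on $[0,T]$.*

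*(i) Along every trajectory starting in $O$, the only minimizer of $b_l(x)u$ is $u_l^-$.*

*(ii) If two trajectories start at the same point of $O$ and their inputs satisfy $u_l(s)\succeq\tilde u_l(s)$ for all $l$ and $s$, then $h(x(s))\ge h(\tilde x(s))$.*

*For a scalar input, $u\succeq\tilde u$ is equivalent to $b_l(x^\circ)(u-\tilde u)\ge0$.*

*Proof.* Let $O'$ be a closed ball around $x^\circ$. Let $\mathcal B_l$ be the set of the row vectors in Assumption 3(b), evaluated at the points of $O'$. For $\kappa>0$, define

$$u\succeq\tilde u\iff\beta(u-\tilde u)\ge\kappa\|u-\tilde u\|\ \text{ for all }\beta\in\mathcal B_l .$$

By compactness and continuity, $O'$ and $\kappa$ can be chosen so that $u_l^+\succeq v\succeq u_l^-$ for every vertex $v$. Convexity of the norm extends this to all of $\mathcal U_l$. For a scalar input, all $\beta\in\mathcal B_l$ then have the same sign and satisfy $|\beta|\ge\kappa$, which gives the last claim.

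Choose $O$ and $T\le1$ so that all trajectories from $O$ stay in $O'$ until time $T$. Since $b_l(x)\in\mathcal B_l$ for $x\in O'$, (i) follows.

For (ii), we may change one input at a time, so suppose that only input $l$ differs. Put $r=r_l$, $F_s=f+\sum_{j\ne l}g_ju_j(s)$ and $m(s)=\|u_l(s)-\tilde u_l(s)\|$. Gronwall's inequality gives $\|x(s)-\tilde x(s)\|\le C_1\int_0^sm$.

Apply the fundamental theorem of calculus $r$ times, as in the Chen–Fliess expansion [18, Ch. 3]. By Assumption 3(a), $u_l$ first appears in the last application:

$$h(x(s_0))=Q+\int_{0<s_r<\dots<s_1<s_0}\big[L_{F_{s_r}}\chi+L_{g_l}\chi\;u_l(s_r)\big](x(s_r))\,ds_r\cdots ds_1 .$$

Here $\chi=L_{F_{s_{r-1}}}\cdots L_{F_{s_1}}h$, and $Q$ depends only on $s_0$, the initial state and the other inputs.

Subtract the same formula for $\tilde x$. Since $L_{g_l}\chi(x(s_r))\in\mathcal B_l$, the difference of the integrands is at least $\kappa m(s_r)-C_2\|x(s_r)-\tilde x(s_r)\|$, where $C_2$ is a uniform Lipschitz constant on $O'$. Fubini's theorem gives

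$$h(x(s_0))-h(\tilde x(s_0))\ge\int_0^{s_0}\frac{(s_0-s)^{r-1}}{(r-1)!}\Big(\kappa-C_1C_2\frac{s_0-s}{r}\Big)m(s)\,ds .$$

This is nonnegative once $T$ is reduced so that $C_1C_2T\le\kappa$. ∎

For a decision at the state $x$, let $\xi$ be the following trajectory of (1) from $x$. Each adversary applies $u_j^+$. Each normal agent $i$ keeps its current input for the time $d_i$ and then applies $u_i^-$.

**Theorem 4.** *Let Assumptions 1 and 3 hold. Consider a decision at $x\in O$ whose prediction satisfies*

$$z_0(s)\le0\quad(s\ge T),\qquad z_k(s)\le c_k\quad(k\ge1,\ s\ge0). \tag{15}$$

*The decision is certified if*

$$\max_{0\le s\le T}h(\xi(s))\le0, \tag{16}$$

*and it is doomed otherwise. If the deciding agent has a scalar input, the inputs satisfying (16) are the intersection of $\mathcal U_i$ with a half-line. Condition (15) holds whenever Assumption 2 holds with $\varepsilon\le\min\{\varepsilon_0,T/\Theta\}$.*

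*Proof.* Suppose that (16) holds, and consider a best-effort continuation. By Lemma 4(i), on $[t,t+T]$ each normal agent applies $u_i^-$ from its next sampling time on, and that time is at most $t+d_i$. The inputs of $\xi$ therefore dominate the actual inputs in the relation $\succeq$. By Lemma 4(ii), $h(x(t+s))\le h(\xi(s))\le0$ for $s\le T$.

While the trajectory stays in $D$, Lemma 2(i) and (15) give all the remaining inequalities in $\psi\le c$. As in the proof of Theorem 1, the trajectory cannot leave $S_c$.

Suppose that (16) fails. Let the adversaries apply $u_j^+$, and let each hold last until $t+d_i$. The inputs of every continuation then dominate those of $\xi$. Hence $h(x(t+s))\ge h(\xi(s))>0$ for some $s\le T$.

For a scalar input, Lemma 4 shows that the left side of (16) is monotone in $u_i$. The final claim is Theorem 3(i). ∎

By Lemma 3, the filter stays safe if it also accepts every decision at $x\in O$ that satisfies (15) and (16). Within the scope of Theorem 4, it then rejects only doomed decisions. For vector inputs, we do not claim that (16) is convex.

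**Remark 4.** The region of exactness does not shrink with the sampling periods, because $O$ and $T$ do not depend on them. Suppose that $\psi(x^\circ)=0$, that $|\psi_q(x^\circ)|<C$, and that Assumption 2 holds at $x^\circ$ for one $\varepsilon\le\min\{\varepsilon_0,T/\Theta\}$. Then Theorem 4 applies to every decision in a fixed neighborhood of $x^\circ$, for all $\Gamma_l\le C\varepsilon$.

## V. Examples

### A. Thresholds in Closed Form

Let all agents have relative degree $q\ge2$ and period $\Gamma$, and let Assumption 2 hold with $\varepsilon=\Gamma\le\varepsilon_0$. Consider a state at rest, meaning $\psi_1=\dots=\psi_{q-1}=0$, with $h=-\sigma$. Let

$$a^+=\psi_q(x)+\sum_l\gamma_l^{\max}(x),\qquad a^-=-\Omega_{q-1}(x)>0,$$

and suppose that $a^+>0$. The function (12) in Corollary 1 is

$$P(s)=-\sigma+\frac{a^+s^q-(a^++a^-)(s-\Gamma)_+^q}{q!}.$$

Its maximizer satisfies $a^+s^{q-1}=(a^++a^-)(s-\Gamma)^{q-1}$, and there $P=-\sigma+a^+s^{q-1}\Gamma/q!$. The optimal threshold for leaving all inputs unfiltered is therefore

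$$\sigma^*=\frac{\Gamma^q}{q!}\Big[(a^+)^{-\frac1{q-1}}-(a^++a^-)^{-\frac1{q-1}}\Big]^{-(q-1)}+O(\Gamma^{q+1}).$$

The filter (10) attains it without communication.

For comparison, take (11) with fixed gains $\alpha_k(z)=p_kz$, $p_k>0$, at a state with $L_f^kh=0$ for $1\le k<q$. It rejects every input for which the worst-case $h^{(q)}$ is nonnegative, unless $\sigma\ge\eta'/\prod_kp_k$. This distance is of order $\Gamma$.

For a mixed case, take a normal agent $\ddot y_1\in[-a,a]$ with period $\Gamma$, an adversary $\dot y_2\in[-w,w]$, and $h=y_1+y_2$. At $\dot y_1=0$, the input $a$ gives

$$z_0(s)=h+ws+\tfrac12as^2-a(s-\Gamma)_+^2,$$

which peaks at $s=w/a+2\Gamma$. By Theorem 2, all inputs can be allowed if and only if

$$-h\ge\frac{w^2}{2a}+2w\Gamma+a\Gamma^2 .$$

### B. A Double Integrator and a Single Integrator in $\mathbb R^3$

Let the normal agent satisfy $\dot p=v$ and $\dot v=-\mu v+u$, with $\mu>0$ and $\|u\|\le a$. Let the adversary satisfy $\dot y=w$ with $\|w\|\le\bar w$. Take $h=R-\|p-y\|$. The relative degrees are $2$ and $1$, so [1, Thm. 5] does not apply.

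Choose $q=2$, $\alpha_1=0$, $\alpha_2(z)=\mu z$, $c_1=\infty$, $X=\{\|v\|\le a/\mu\}$ and $\rho=R-\delta>0$. We smooth $h$ near $p=y$ without changing $D$. Let $\nu=(p-y)/\|p-y\|$ and $v_\perp=v-\nu\nu^Tv$. On $D$ we have $\psi_1=-\nu^Tv$ and

$$\dot\psi_0=\psi_1+\nu^Tw,\qquad \dot\psi_1=-\mu\psi_1-\nu^Tu+\frac{v_\perp^Tw-\|v_\perp\|^2}{\|p-y\|}.$$

Assumption 1 holds because $\nu$, $v$, $\|p-y\|^{-1}$ and their time derivatives are bounded on $D$. Also $\bar\Omega_0=\bar w$ and $\bar\Omega_1\le-a+\bar w^2/(4\rho)$.

Put $w'=\bar w+\eta_0$ and $a'=a-\bar w^2/(4\rho)-\eta_1$, and suppose that $a'>\mu w'$. If $\nu^Tv\ge0$, the prediction with zero commitments satisfies

$$z_1(s)\le-\frac{a'}{\mu}(1-e^{-\mu s}),\qquad \dot z_0\le z_1+w'.$$

Integrating and maximizing over $s$ shows that such a state of $X$ lies in $\mathcal I$ whenever

$$\|p-y\|\ge R+\frac{w'}{\mu}+\frac{a'-\mu w'}{\mu^2}\ln\Big(1-\frac{\mu w'}{a'}\Big).$$

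From these states, the filter (10) avoids collision forever.

As the periods tend to zero and $\rho\to\infty$, the condition $a'>\mu w'$ tends to $a>\mu\bar w$. If $a<\mu\bar w$, the adversary is strictly faster, and direct pursuit forces a collision from every state in $X$.

## VI. Conclusion

Under Lipschitz-type bounds and from an explicit set of initial states, one affine constraint per agent suffices for all-time safety against adversaries, with asynchronous sampling and arbitrary relative degrees. With full information, the constraint is exactly optimal for integrator chains with a constraint affine in their outputs. For nonlinear systems it is optimal to leading order under Assumption 2, and it can be completed to an exact local test under Assumption 3. Global optimality for nonlinear systems, and several constraints with conflicting best-effort inputs, are not addressed here.
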